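# GOAL DRIVEN OPTIMIZATION WITH RARE FAILURES

Claude

*Autonomous unpublished manuscript*

## Approximation Schemes for Project Networks with Independent Uncertainties

## SUMMARY

A plan that seldom misses its target is hard to evaluate by sampling, and harder to optimize. We study two stage models whose recourse value is a longest path, such as the completion time of a PERT project. We give a fully polynomial randomized approximation scheme (FPRAS) for the probability of missing the target. It applies to every network whose arc lengths are independent and finitely supported, provided that no scenario creates a cycle of positive length. The error is relative, however small the probability. One weighted set of scenarios serves all targets at once, and its size is nearly linear in the logarithm of the reciprocal risk level.

We then optimize over a polytope of decisions, with arc lengths that are convex and piecewise linear in the decision. We obtain an FPRAS for minimizing one minus the *shortfall aspiration level criterion*, without relaxing the target or the budget and without decision rules. For minimizing the failure probability itself, we obtain an FPRAS when the uncertainties are additive and are uniform, triangular, or beta with integer parameters written in unary. For two point distributions no such scheme exists unless NP ⊆ BPP.

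## 1. INTRODUCTION

Many decisions are judged by whether they reach a target. A project should finish by its deadline, and a selling season should earn a stated profit. When failure is costly, the relevant plans fail with small probability. Comparing such plans requires relative accuracy, and direct sampling needs on the order of $1/\gamma$ scenarios to observe even one failure of probability $\gamma$.

Chen [3] formulates these decisions as goal driven models and identifies rare scenarios as an obstacle to sampling. That thesis offers two solution methods. One is sampling approximation, whose performance is uneven in its project management experiment, where the risk falls to about $10^{-4}$. The other is a safe deterministic approximation based on decision rules, which carries no bound on its distance from the optimum. We show that the project management model can be solved to any relative accuracy in polynomial time, at every risk level and on every network.

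**Notations** A tilde marks a primitive random variable, $a^+=\max\{a,0\}$, and $\tilde O$ suppresses logarithmic factors. An FPRAS runs in time polynomial in the binary input length and in $1/\delta$, where $\delta\in(0,1]$, and succeeds with probability at least $3/4$. For an evaluation problem, success means relative error at most $\delta$. For a minimization problem, it means a feasible solution with value at most $1+\delta$ times the optimum.

### 1.1 Probability of Missing a Target

Hagstrom [10] proved that computing a value of the completion time distribution of a PERT network is #P-complete. Approximation schemes are known for a single path, by Li and Shi [16], and for the distribution function with uniform durations on networks of bounded width, by Ando [1]. Juneja et al. [12] give importance sampling methods that are efficient as the deadline grows on a fixed network, under conditions on the tails.

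The closest results come from approximate counting. Arenas et al. [2] gave an FPRAS for counting the words accepted by a nondeterministic automaton, and Meel and de Colnet [18] gave one for nondeterministic read-once branching programs. If each node is copied once per value of elapsed time, these cover acyclic networks with polynomially bounded integer durations. Feng and Guo [8] gave an FPRAS for two terminal reliability in acyclic networks, and Feng, Fu and Guo [7] recently obtained one for all directed graphs.

Two terminal reliability is the case of our problem in which all lengths are $0$ or $-1$, and the algorithm of [7] is faster than ours in that case. Copying nodes does not reduce the general problem to these results. It can take exponentially many copies, and on a network with cycles one path can meet several copies of the same random arc. To our knowledge, no FPRAS was known for arbitrary durations on arbitrary networks, even acyclic ones.

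### 1.2 Optimization under Rare Failures

Nemirovski and Shapiro [19] obtain sample sizes logarithmic in the reciprocal risk by amplifying the noise, which makes the solution conservative. Choi et al. [4] treat rare probabilistic constraints by scaling the decisions. Our aim is a guarantee against the optimum of the original model at a given finite risk level.

The complement of the shortfall aspiration level criterion is now known as the buffered probability of exceedance. We use its convex formulation, for which see Mafusalov and Uryasev [17].

### 1.3 Purpose of the Paper

This paper has three aims.

- To approximate the whole upper tail of the recourse value with relative error, for independent uncertainties on networks without positive cycles (Theorem 1).
- To solve the goal driven model on these networks, under the shortfall criterion for all finitely supported distributions (Theorem 2), and under the probability criterion for additive uniform, triangular and integer beta durations (Theorem 3).
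- To show that two natural extensions are intractable (Theorem 4).

## 2. GOAL DRIVEN MODEL WITH NETWORK RECOURSE

### 2.1 The Two Criteria

Consider a directed network with nodes $1,\dots,n$, where $n\ge2$, and $m$ arcs. Parallel arcs are allowed, and every node is reachable from node 1. Given a decision $x\in X$ and a scenario $z$, arc $e$ has length $t_e(x,z)$. The second stage problem is

$$
\begin{aligned}
f(x,z)=\min_u\quad & u_n\\
\text{s.t.}\quad & u_j-u_i\ge t_e(x,z)\qquad \text{for every arc } e=(i,j),\\
& u_1=0.
\end{aligned}\tag{2.1}
$$

It is feasible exactly when no directed cycle has positive length. In that case $f(x,z)$ is the length of a longest path from 1 to $n$.

**Definition 1.** For a rational target $\tau$, let

$$
\gamma_A(x)=\mathrm P\big(f(x,\tilde z)>\tau\big),\qquad
\gamma_S(x)=\inf_{\lambda>0}\mathrm E\Big(\big(\lambda(f(x,\tilde z)-\tau)+1\big)^+\Big).
$$

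In the terms of [3], $1-\gamma_A$ is the aspiration level criterion and $1-\gamma_S$ is the shortfall aspiration level criterion. We use these formulas for every $x\in X$. They satisfy $\gamma_A\le\gamma_S\le1$.

### 2.2 Assumption on the Data

**Assumption 1.** The set $X$ is a nonempty bounded polytope given by rational inequalities. The primitive uncertainties $\tilde z_1,\dots,\tilde z_N$ are independent. Each takes at most $K$ values, listed with positive rational probabilities. The length of an arc depends on at most one primitive, which is said to *drive* the arc. For each value of that primitive, the length is the maximum of a listed set of rational affine functions of $x$. In addition, one of the following holds.

**(A)** The network is acyclic, and along every directed path the indices of the driving primitives strictly increase.

**(B)** Each arc is driven by its own primitive, possibly with a single value, and $N=m$. No directed cycle has positive length for any $x\in X$ in any scenario.

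The cycle condition in (B) is relatively complete recourse. Condition (A) allows one primitive to drive many arcs, so lengths within one stage of a network may be dependent.

### 2.3 Examples

**Project management.** Model (5.1) of [3] has an acyclic network and $t_e=(1+\tilde z_e)b_e-a_ex_e$, with bounds and a budget on $x$. For finitely supported independent $\tilde z_e$, it satisfies (B). Condition (B) also admits maximal time lags, represented by backward arcs, if they can always be met.

**Multi-product newsvendor.** Take one path whose $i$th arc has length $(c_i-p_i)x_i+(p_i-s_i)(x_i-\tilde z_i)^+$. Here $p_i>c_i>s_i$ are the price, cost and salvage value, and $\tilde z_i$ is the demand. Then $f$ is the negative of the profit.

**Shortest paths.** Negating independent nonnegative lengths on any directed graph gives (B). The upper tail of $f$ is then the lower tail of the shortest path length.

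## 3. SAMPLING APPROXIMATION WITH RELATIVE ERROR

In this section we fix $x\in X$ and omit it from the notation. Let $D_{vj}$ be the length of a longest path from $v$ to $j$. We set $D_{jj}=0$, and $D_{vj}=-\infty$ if there is no path. Write $L_j=D_{1j}$, so that $f=L_n$.

### 3.1 Order of Revealing the Uncertainties

A *partial scenario* $\omega$ assigns values to some of the primitives. An arc is *known* if its primitive has been assigned or if no primitive drives it. The *label* $\ell_v(\omega)$ is the length of a longest path from 1 to $v$ that uses only known arcs, and is $-\infty$ if there is none. Sums over $v$ below include only nodes with finite labels. Node 1 always has label 0.

Starting from the empty partial scenario, we reveal one primitive at a time by the following rule.

- Under (A), reveal the primitives in order of index.
- Under (B), let $h_i$ be the value of $L_i$ when every arc takes its largest length. Reveal an unknown arc whose tail $i$ maximizes $\ell_i(\omega)-h_i$, breaking ties in a fixed order.

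The second case is Dijkstra's order after a change of potential. If both conditions hold, fix either one.

**Lemma 1.** Let $\omega$ be a partial scenario produced by this rule. Fix a node $j$ and a real number $\theta$, and put $F_v(a)=\mathrm P(D_{vj}\ge\theta-a)$.

(a) For every node $v$ and every scenario $z$ extending $\omega$, we have $\ell_v(\omega)\le L_v(z)$.

(b) $\displaystyle \mathrm P(L_j\ge\theta\mid\omega)\le\sum_vF_v(\ell_v(\omega))$.

(c) For every node $v$ and real $a$, we have $\mathrm P(L_v\ge a)\,F_v(a)\le \mathrm P(L_j\ge\theta)$.

**Proof :** (a) A path of known arcs has the same length in every extension of $\omega$.

(b) We first show that under (B), the label of the tail $i$ of an arc is final when that arc is selected. Every arc $e=(a,b)$ satisfies $t_e\le h_b-h_a$ in every scenario. Consider a path from 1 to $i$ that has an unknown arc at the time of selection, and let $b$ be the tail of its first unknown arc. In every extension, its length is at most

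$$
\ell_b+h_i-h_b\le\ell_i,
$$

where the inequality follows from the choice of $i$. Hence $L_i=\ell_i$ in every extension. Labels cannot decrease, so by (a) this equality persists.

Now let $z$ extend $\omega$ and satisfy $L_j(z)\ge\theta$. Take a longest path from 1 to $j$. Let $v$ be the head of its last arc that is driven by a revealed primitive, with $v=1$ if there is no such arc.

The part of the path up to $v$ has length at most $\ell_v(\omega)$. Under (A), this holds because all its arcs are known. Under (B), if its last arc is $e=(i,v)$, its length is at most

$$
L_i(z)+t_e=\ell_i(\omega)+t_e\le\ell_v(\omega).
$$

The rest of the path therefore has length at least $\theta-\ell_v(\omega)$ and involves no revealed primitive.

For fixed $\omega$ and $v$, the existence of such a remaining path depends only on unrevealed primitives. Its conditional probability equals its unconditional probability, which is at most $F_v(\ell_v(\omega))$. A union bound over $v$ proves (b).

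(c) Since there is no positive cycle, $L_v+D_{vj}\le L_j$. It suffices to show that

$$
\mathrm P(L_v\ge a,\ D_{vj}\ge\theta-a)\ge \mathrm P(L_v\ge a)\,\mathrm P(D_{vj}\ge\theta-a).
$$

Under (A), a path from 1 to $v$ followed by a path from $v$ to $j$ is a path. Thus $L_v$ and $D_{vj}$ depend on disjoint sets of primitives, and equality holds. Under (B), both events are increasing in the independent arc lengths. Such events are nonnegatively correlated by the Harris inequality [11]. ■

### 3.2 Rank Sampling

By Lemma 1(b), a partial scenario can make failure likely only through one of $n$ labels. By Lemma 1(c), a label that is reached with probability $p$ contributes at most $1/p$ times the unconditional failure probability. We do not know $p$, but we can estimate it from the rank of the label among the scenarios in hand.

**Algorithm 1.** (Rank Sampling)

**Input:** $\delta,\beta,\rho\in(0,1]$.

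**Output:** A set $S$ of scenarios with positive weights $w$.

1. Set
$$
\Lambda=\lceil\ln(4/\rho)\rceil,\qquad R=\Big\lceil \frac{144N}{\delta^2}\ln\frac{56n\Lambda}{\delta\beta}\Big\rceil .
$$
Let $S$ consist of the empty partial scenario, with weight 1. Perform Steps 2–5 for $N$ rounds.

2. Replace each $\omega\in S$ by its extensions to all values of its next primitive. The weight of an extension is $w(\omega)$ times the probability of the new value.

3. Let $T_v(a)$ be the total weight of the $\omega\in S$ with $\ell_v(\omega)\ge a$. For each $\omega\in S$, compute
$$
s(\omega)=\sum_v\frac1{T_v(\ell_v(\omega))+\rho}.
$$

4. Let $\pi(\omega)$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min\{1,Rw(\omega)s(\omega)\}$. Keep each $\omega$ independently with probability $\pi(\omega)$. If it is kept, divide its weight by $\pi(\omega)$.

5. Abort if $|S|>4Rn\Lambda$ or if the total weight exceeds 3.

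Branching followed by unbiased thinning is a standard particle method; see Fearnhead and Clifford [6]. Summing importance over the members of a union is the idea behind the estimator of Karp, Luby and Madras [13]. Sampling by a bound on relative contribution is the sensitivity method of Langberg and Schulman [14]. What has to be proved here is that the sample's own ranks supply such a bound, with errors that do not compound exponentially over the rounds.

For an event $A$, let $\hat{\mathrm P}(A)$ be the total weight of the output scenarios in $A$.

**Theorem 1.** Under Assumption 1, with probability at least $1-\beta$, Algorithm 1 returns at most $4Rn\Lambda$ scenarios such that

$$
\big|\hat{\mathrm P}(L_j\ge\theta)-\mathrm P(L_j\ge\theta)\big|\le\delta\big(\mathrm P(L_j\ge\theta)+\rho\big)\tag{3.1}
$$

for all nodes $j$ and all real $\theta$ simultaneously. Given the possible arc lengths, it uses $\tilde O(N^2nmK\Lambda/\delta^2)$ arithmetic operations, on numbers of polynomial length when the data are rational.

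**Proof :** We analyze the algorithm without Step 5, and show at the end that this step is unlikely to stop it.

Call an event of the form $\{L_j\ge\theta\}$ a *tail event*. For a tail event $A$, define

$$
M_k(A)=\sum_{\omega\in S}w(\omega)\,\mathrm P(A\mid\omega),
$$

using the set and the weights after round $k$. Then $M_0(A)=\mathrm P(A)$ and $M_N(A)=\hat{\mathrm P}(A)$. Step 2 leaves this sum unchanged, and Step 4 preserves its conditional expectation.

*A small family of events.* Put $\eta=\delta/3$. For each node, the tail events form a finite chain under inclusion. Group them by the value of

$$
\big\lfloor\log_{1+\eta}\big(1+\mathrm P(A)/\rho\big)\big\rfloor .
$$

There are at most $1+6\Lambda/\delta\le7\Lambda/\delta$ groups per node. Let $\mathcal G$ contain the smallest and the largest event of each group, so that $|\mathcal G|\le14n\Lambda/\delta$.

Call round $k$ *good* if

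$$
|M_k(A)-\mathrm P(A)|\le\eta(\mathrm P(A)+\rho)\qquad\text{for all }A\in\mathcal G.
$$

Round 0 is good. Every tail event lies between two members of $\mathcal G$ from its own group, and $M_k$ is monotone under inclusion. Hence, in a good round, every tail event satisfies

$$
1-\delta\le\frac{1-\eta}{1+\eta}\le\frac{M_k(A)+\rho}{\mathrm P(A)+\rho}\le(1+\eta)^2\le1+\delta\le2.\tag{3.2}
$$

In particular, (3.1) holds if round $N$ is good.

*The error of one round.* Condition on a history in which round $k-1$ is good, and consider $S$ after Step 2 of round $k$. By Lemma 1(a) and (3.2),

$$
T_v(a)+\rho\le M_{k-1}(\{L_v\ge a\})+\rho\le2\big(\mathrm P(L_v\ge a)+\rho\big).
$$

Fix a tail event $A=\{L_j\ge\theta\}$, and write $\bar p=\mathrm P(A)+\rho$. Multiply the last inequality by $F_v(a)\le1$ and apply Lemma 1(c). This gives

$$
F_v(a)\big(T_v(a)+\rho\big)\le2\bar p .
$$

Lemma 1(b) then yields $\mathrm P(A\mid\omega)\le2\bar p\,s(\omega)$ for every $\omega\in S$. Therefore

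$$
\frac{w(\omega)\,\mathrm P(A\mid\omega)}{\pi(\omega)\,\bar p}\le\frac2R\qquad\text{whenever }\pi(\omega)<1.\tag{3.3}
$$

The normalized increment $Y_k=(M_k(A)-M_{k-1}(A))/\bar p$ is a sum of independent centered terms, one for each $\omega$ with $\pi(\omega)<1$. By (3.3), each term has absolute value at most $2/R$, and their variances sum to at most

$$
\frac2R\sum_{\omega}\frac{w(\omega)\,\mathrm P(A\mid\omega)}{\bar p}=\frac{2M_{k-1}(A)}{R\,\bar p}\le\frac4R .
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$
\mathrm E\big(e^{\mu Y_k}\mid\text{history}\big)\le e^{4\mu^2/R}\qquad\text{for }|\mu|\le R/2.\tag{3.4}
$$

*The error of all rounds.* Let $Y$ be the sum of the $Y_k$ up to and including the first round that is not good, or up to round $N$ if all are good. Each term included follows a good round. Iterating (3.4) gives $\mathrm E(e^{\mu Y})\le e^{4N\mu^2/R}$. Markov's inequality with $\mu=\pm\eta R/(8N)$ gives

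$$
\mathrm P(|Y|>\eta)\le2\exp\Big(-\frac{\eta^2R}{16N}\Big)\le\frac{\delta\beta}{28n\Lambda}.
$$

If some round is not good, then $|Y|>\eta$ for some $A\in\mathcal G$. Thus all rounds are good with probability at least $1-\beta/2$.

*The number of scenarios.* The sure event is a tail event. By (3.2), the total weight $W$ after a good round is at most $2+\rho\le3$, and Step 2 of the next round preserves it.

Fix $v$ and list the partial scenarios in decreasing order of $\ell_v$. For the $i$th of them, $T_v$ is at least the sum of the first $i$ weights. Consequently

$$
\sum_{\omega:\ \ell_v(\omega)>-\infty}\frac{w(\omega)}{T_v(\ell_v(\omega))+\rho}\le\int_0^W\frac{dy}{y+\rho}\le\Lambda .
$$

Summing over $v$ shows that $\sum_\omega\pi(\omega)\le2Rn\Lambda$. By the Chernoff bound, more than $4Rn\Lambda$ scenarios survive with conditional probability at most $e^{-R/3}\le\beta/(2N)$. So, with probability at least $1-\beta$, every round is good and Step 5 never aborts.

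*Running time.* Each round handles at most $4Rn\Lambda K$ partial scenarios. The labels of each take $\tilde O(m)$ operations, by dynamic programming under (A) and by Dijkstra's algorithm under (B). The ranks are found by sorting. Every weight is a product of at most $N$ input probabilities and a nonnegative power of two, and Step 5 bounds its size. The stated complexity follows. ■

Let $q$ be the smallest probability of a scenario. It is a product of $N$ input probabilities, so $\log(1/q)$ is polynomially bounded.

**Corollary 1.** Under Assumption 1, for rational $x\in X$, a weighted set $S$ with the following property can be computed in time polynomial in the input length, $1/\delta$ and $\log(1/\beta)$. With probability at least $1-\beta$,

$$
\Big|\sum_{z\in S}w(z)\,\psi(f(x,z))-\mathrm E\big(\psi(f(x,\tilde z))\big)\Big|\le\delta\,\mathrm E\big(\psi(f(x,\tilde z))\big)
$$

for every nonnegative nondecreasing function $\psi$. In particular, $\gamma_A(x)$ has an FPRAS.

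**Proof :** Apply Theorem 1 with accuracy $\delta/2$ and $\rho=q$. A nonempty tail event has probability at least $q$, so its relative error is at most $\delta$. An empty one receives weight zero. On the finite range of $f$, the function $\psi$ is a nonnegative combination of indicators of tail events. ■

### 3.3 General Distributions

**Corollary 2.** Let the arc lengths be independent with arbitrary distributions on the real line, and suppose that no choice of lengths from their supports creates a positive cycle. Then estimates satisfying (3.1), and its version with strict tails, can be obtained with probability at least $1-\beta$. The number of arithmetic operations and quantile evaluations is polynomial in $m$, $1/\delta$, $\log(1/\rho)$ and $\log(1/\beta)$.

**Proof :** Write each length as $Q_e(\tilde v_e)$, where $Q_e$ is its nonincreasing quantile function and the $\tilde v_e$ are independent and uniform on $(0,1)$. Put $\eta=\delta/(8m)$. Cut $(0,1)$ at the points $\rho((1+\eta)^i-1)$. This gives $O(\Lambda/\eta)$ intervals, and an interval with left end $v$ has length at most $\eta(v+\rho)$. Replace $\tilde v_e$ by a fixed interior point of the interval containing it.

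Make this replacement one arc at a time. Given the other lengths, a strict or nonstrict tail event holds exactly when $\tilde v_e$ lies in an initial segment of $(0,1)$. If this segment has length $p$, the replacement changes the conditional probability by at most $\eta(p+\rho)$.

Each replacement therefore multiplies $\mathrm P(A)+\rho$ by a factor in $[1-\eta,1+\eta]$. The $m$ replacements together multiply it by a factor in $[1-\delta/8,1+\delta/7]$. Apply Theorem 1, with accuracy $\delta/2$, to the resulting finite distributions. ■

## 4. SOLVING THE GOAL DRIVEN MODEL

The objectives below vary over an exponentially large range, and we can estimate them only with relative error. The following form of the ellipsoid method accepts such estimates.

**Proposition 1.** Let $\mathcal P$ be a nonempty bounded rational polytope, let $B$ be a positive integer, and let $g:\mathcal P\to[2^{-B},2^B]$ be convex. Suppose that $g$ can be estimated at any rational point of $\mathcal P$, with relative error $\eta$ and failure probability $\beta$, in time polynomial in the input length, the length of the point, $1/\eta$ and $\log(1/\beta)$. Then a point with $g\le(1+\delta)\inf_{\mathcal P} g$ can be found with probability at least $3/4$, in time polynomial in the input length, $B$ and $1/\delta$.

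The Appendix contains the proof.

### 4.1 Shortfall Aspiration Level Criterion

**Theorem 2.** Under Assumption 1, the problem $\min_{x\in X}\gamma_S(x)$ has an FPRAS.

**Proof :** Consider the pointed polyhedral cone $C=\{(\lambda x,\lambda):\lambda\ge0,\ x\in X\}$. On $C$, define

$$
G(y,\lambda)=\mathrm E\Big(\big(\lambda f(y/\lambda,\tilde z)-\lambda\tau+1\big)^+\Big),\qquad G(0,0)=1 .
$$

Its infimum $G^*$ equals $\inf_X\gamma_S$. In each scenario, the integrand is the maximum of zero and finitely many affine functions of $(y,\lambda)$, one for each path and each choice of affine pieces on its arcs. Hence $G$ is convex. Each of these affine functions has polynomial encoding length.

The hyperplanes on which two of these functions, including zero, agree divide $C$ into pointed polyhedra. On each of them $G$ is affine and nonnegative. So $G^*$ is attained at a vertex of one of them, and this vertex has polynomial encoding length. Every scenario has probability at least $q$. We can therefore compute a polynomially bounded integer $B_0$ such that some minimizer has $\lambda\le2^{B_0}$, and either $G^*=0$ or $G^*\ge2^{-B_0}$.

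Let

$$
\mathcal P=C\cap\{\lambda\le2^{B_0}\},\qquad \rho=\tfrac{\delta}{2}\min\{q,2^{-B_0}\}.
$$

On $\mathcal P$, the logarithm of $G+\rho$ is polynomially bounded in absolute value. Corollary 1, with $\psi(a)=(\lambda(a-\tau)+1)^+$, estimates $G$ with relative error, and hence also $G+\rho$. Proposition 1 with accuracy $\delta/2$ returns a point satisfying

$$
G(y,\lambda)\le(1+\delta/2)G^*+\rho .
$$

Output $x=y/\lambda$, or any $x\in X$ if $\lambda=0$. In both cases $\gamma_S(x)\le G(y,\lambda)$.

If $G^*>0$, this gives $\gamma_S(x)\le(1+\delta)G^*$. If $G^*=0$, then $G(y,\lambda)<q$. Thus $\lambda>0$ and $f(x,z)<\tau$ in every scenario, so $\gamma_S(x)=0$. ■

**Remark :** The comparison is with the optimum under fully adjustable recourse. The output lies in $X$ and is evaluated at the original target.

### 4.2 Aspiration Level Criterion

For the distributions traditionally used in PERT, the probability itself can be optimized.

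**Theorem 3.** Let $X$ be as in Assumption 1, and let $t_e(x,z)=z_e+c_e(x)$, where $c_e$ is the maximum of a listed set of rational affine functions. Suppose the $\tilde z_e$ are independent, and each is constant, uniform, triangular, or beta with positive integer parameters written in unary. All constants, endpoints and modes are rational. Suppose no cycle has positive length for any $x\in X$ and any $z$ in the support. Then the problem $\min_{x\in X}\gamma_A(x)$ has an FPRAS.

**Proof :** Let $\gamma^*$ be the optimal value. It is attained because $\gamma_A$ is lower semicontinuous.

Let $\bar z$ be the vector of upper endpoints, and compute $\kappa=\min_Xf(x,\bar z)-\tau$ by linear programming. If $\kappa\le0$, the minimizer never fails and we return it. Otherwise every decision fails when $\tilde z_e>\bar z_e-\kappa/m$ for all $e$. Hence

$$
\gamma^*\ge\rho:=\prod_e\mathrm P(\tilde z_e>\bar z_e-\kappa/m).
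$$

The distribution functions are piecewise polynomial with rational coefficients, so $\rho$ is a positive rational of polynomial length. The proof of Corollary 2 needs only one quantile inside each interval, and bisection finds a rational one in polynomial time. We can therefore estimate $\gamma_A(x)$ with relative error for every rational $x\in X$.

We next restrict the decisions. For each nonconstant $\tilde z_e$, choose a rational $\underline z_e$ with

$$
\frac{\delta}{8m}\le\mathrm P(\tilde z_e\le\underline z_e)\le\frac{\delta}{4m}.
$$

For constant $\tilde z_e$, let $\underline z_e$ be its value. Put $X'=\{x\in X:f(x,\underline z)\le\tau\}$. By (2.1), this set is the projection of an explicit bounded polytope in $(x,u)$, where each $|u_i|$ is restricted by an upper bound on absolute path lengths. Every $x\in X'$ succeeds with probability at least $(\delta/8m)^m$.

If $\gamma^*\ge1/(1+\delta)$, any $x\in X$ is an acceptable output. Otherwise an optimal decision succeeds with probability greater than $\delta/2$. Since $\mathrm P(\tilde z\ge\underline z)\ge1-\delta/4$, it succeeds at some $z\ge\underline z$, and so it belongs to $X'$. We may thus optimize over $X'$, and return any point of $X$ if $X'$ is empty.

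The law of $\tilde z$ is logconcave, and $f$ is jointly convex as a maximum over paths. By Prékopa's theorem [21], $\mathrm P(f(x,\tilde z)\le\tau)$ is then logconcave in $x$. Hence

$$
g(x)=-\ln(1-\gamma_A(x))
$$

is convex on $X'$, with values between $\rho$ and $m\ln(8m/\delta)$.

To estimate $g(x)$, first obtain an estimate $\hat\gamma$ of $\gamma_A(x)$ with small relative error $\eta$. If $\hat\gamma\le1/2$, then $-\ln(1-\hat\gamma)$ estimates $g(x)$ with relative error $O(\eta)$.

If $\hat\gamma>1/2$, then $g(x)\ge1/3$, and it suffices to estimate $1-\gamma_A(x)$ with relative error $\eta$. Each nonconstant $\tilde z_e$ is a rational affine function of a uniform point in a simplex. The dimension is 1 for a uniform law, 2 for a triangular law, and $a+b-1$ for a beta law with parameters $a,b$. Thus $1-\gamma_A(x)$ is the relative volume of a convex body in a product of simplices. Membership is a longest path computation, and the body contains the explicit full dimensional polytope defined by $z\le\underline z$. Dyer, Frieze and Kannan [5] give an FPRAS for the volume of a convex body with a membership oracle and known inner and outer balls, which supplies the estimate.

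Proposition 1 now finds $x$ with $g(x)\le(1+\delta)\min_{X'}g$. The function $1-e^{-a}$ is increasing and concave, and vanishes at zero. Therefore $\gamma_A(x)\le(1+\delta)\min_{X'}\gamma_A$. ■

### 4.3 Limits of Tractability

**Theorem 4.**

(a) Unless NP ⊆ BPP, the problem $\min_X\gamma_A$ has no FPRAS under Assumption 1. This holds even for acyclic networks with independent two point durations, where $X$ is a box with one budget constraint.

(b) Suppose (A) and (B) are replaced by the condition that the network is acyclic and each primitive drives at most two arcs. Then deciding whether $\gamma_A(x)>0$ for a given $x$ is NP-hard.

**Proof :** (a) Take a graph with $M\ge2$ edges and no isolated vertex, and an integer $k$. Create a source, a sink, and a node for each edge and each vertex. Add the following arcs.

- From the source to each edge node, an arc of length 1 with probability $1/M$ and 0 otherwise, independently.
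- From each edge node to its two vertices, arcs of length 0.
- From each vertex $v$ to the sink, an arc of length $1-x_v$.

Let $\tau=1$ and $X=\{x:0\le x\le1,\ \sum_vx_v\le k\}$. A delay on an edge is harmless exactly when both of its ends have $x_v=1$. If $r$ edges have this property, then

$$
\gamma_A(x)=1-(1-1/M)^{M-r}.
$$

Consecutive values of this expression differ by more than $1/(3M)$. An FPRAS with $\delta=1/(3M)$ would therefore maximize $r$, and so decide whether the graph has a clique of size $k$.

(b) Take a formula in conjunctive normal form with $c$ clauses. Give each occurrence $o$ of a literal an independent fair bit $\tilde z_o$, and connect the following parts in series.

- For each clause, parallel arcs of lengths $\tilde z_o$, one for each occurrence in the clause.
- For each variable, two parallel routes. One has arcs of lengths $-\tilde z_o$ for its positive occurrences, and the other for its negative occurrences. A route without occurrences is an arc of length 0.

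The longest path has length $c$ exactly when every clause has an occurrence with $z_o=1$ and no variable has such occurrences of both signs. Otherwise its length is at most $c-1$. With $\tau=c-1/2$, we have $\gamma_A>0$ if and only if the formula is satisfiable. ■

**Remark :** The shortfall criterion was introduced in [3] for its tractability. Theorems 2 and 4(a) make this advantage precise. On the same class of project networks, that criterion admits an FPRAS and the probability criterion does not, unless NP ⊆ BPP.

## 5. CONCLUSION

### 5.1 Summary of Results

- **Evaluation:** Under Assumption 1, $\tilde O(nN\delta^{-2}\log(4/\rho))$ weighted scenarios reproduce every upper tail probability of size at least $\rho$ with relative error $O(\delta)$. This gives an FPRAS for the probability that a PERT project with independent, finitely supported durations is late.
- **Optimization:** Under the same assumption, minimizing $\gamma_S$ has an FPRAS. Minimizing $\gamma_A$ has one for the additive uniform, triangular and integer beta durations of Theorem 3.
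- **Limits:** Minimizing $\gamma_A$ is hard for two point durations. Relative evaluation is hard if a primitive may occur twice on a path.

### 5.2 Future Studies

We have not settled the case in which positive cycles occur with positive probability. We also do not cover recourse by network flows with random capacities. That class includes two terminal unreliability, which Feng and Guo [8] show to be as hard to approximate as the number of independent sets in a bipartite graph. Finally, our constants are conservative, and we have not tested the algorithms numerically.

## APPENDIX

### A.1 Proof of Proposition 1

The proof combines known devices. Moving uphill before cutting follows the zeroth order methods of Nemirovski and Yudin [20]. Taking finite differences at a random point follows Lee, Sidford and Vempala [15].

We use the shallow cut ellipsoid method [9, Theorem 3.3.9] in the following form. Let $\mathcal T\subset\mathbb R^d$ be closed, convex and contained in a known ball. Suppose that, for each ellipsoid $\mathcal E$ with center $c$ presented by the method, we supply a vector $s\ne0$ such that

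$$
s'(x-c)\le\frac1{d+1}\max_{y\in\mathcal E}s'(y-c)\qquad\text{for all }x\in\mathcal T\cap\mathcal E.\tag{A.1}
$$

Then the method finds an ellipsoid that contains $\mathcal T$ and has volume at most any prescribed $\epsilon>0$. The number of iterations and the precision are polynomial in $d$, the encoding length of the ball and $\log(1/\epsilon)$.

After passing to the affine hull and adding dummy variables if needed, we may assume that $\mathcal P$ is full dimensional and $d\ge2$. Let $g^*=\inf_{\mathcal P}g$. Choose $x_0$ with $g(x_0)\le(1+\delta/8)g^*$, and set

$$
\sigma=\delta2^{-2B}/8,\qquad \mathcal T=(1-\sigma)x_0+\sigma\mathcal P.
$$

By convexity, $g\le(1+\delta/4)g^*$ on $\mathcal T$. Its volume is $\sigma^d\operatorname{vol}(\mathcal P)$. We can therefore compute a polynomial bound $I$ such that $I$ consecutive cuts satisfying (A.1) are impossible.

We run at most $I$ iterations, with the parameters

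$$
r=\frac1{(d+1)(2B+1)},\quad H=\Big\lceil\frac{16000\,Id}{r\delta}\Big\rceil,\quad h=\frac r{20d(H+1)},\quad\eta=\frac{\delta h}{2000d}.
$$

All estimates $\hat g$ are requested with relative error $\eta$. There are polynomially many, so we can make them all correct with probability at least $7/8$. The analysis below concerns correct estimates. The algorithm is stopped if it exceeds the resulting time bound or produces a zero cut.

*Feasibility cuts.* Given $\mathcal E$, choose rational affine coordinates in which its center is 0 and it lies between the Euclidean balls of radii 1 and 2. A rational $LDL'$ factorization with rounded square roots gives such coordinates. Let $e_1,\dots,e_d$ be the unit vectors.

If one of the points $\pm e_i/(d+1)$ is outside $\mathcal P$, an inequality of $\mathcal P$ that it violates gives (A.1). Otherwise $\mathcal P$ contains the $\ell_1$ ball of radius $1/(d+1)$, and we proceed as follows.

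*Moving uphill.* Start at $y=0$. While some point $y\pm re_i$ has an estimate greater than $3\hat g(y)$, move to that point. Each move at least doubles $g$, so there are at most $2B$ moves. All the points queried lie in the $\ell_1$ ball above.

At the final point, put $g_0=g(y)$. By the stopping rule and convexity, $g\le5g_0$ on the $\ell_1$ ball of radius $r$ around $y$. Since $g\ge0$, it follows that $g$ is Lipschitz in the $\ell_1$ norm, with constant $10g_0/r$, on the ball of radius $r/2$.

*Estimating a subgradient.* Choose $k$ uniformly from $\{-H,\dots,H\}^d$, and let $\bar y=y+hk$. The points $\bar y$ and $\bar y\pm he_i$ are within $\ell_1$ distance $r/20$ of $y$. In particular, $g(\bar y)\ge g_0/2$. Put

$$
\Delta_i=\frac{g(\bar y+he_i)-2g(\bar y)+g(\bar y-he_i)}h\ge0 .
$$

The sum of $\Delta_i$ over the values of $k_i$ telescopes, which gives $\mathrm E(\Delta_i)\le10g_0/(rH)$. By Markov's inequality, $\sum_i\Delta_i\le\delta g_0/200$ with probability at least $1-1/(8I)$. So this bound holds in all iterations with probability at least $7/8$, and we assume that it does.

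We supply the cut

$$
\hat s_i=\frac{\hat g(\bar y+he_i)-\hat g(\bar y)}h,\qquad i=1,\dots,d.
$$

Each coordinate of a subgradient $s$ of $g$ at $\bar y$ lies between the backward and forward difference quotients. Hence

$$
\|\hat s-s\|_2\le\sum_i\Delta_i+\frac{10d\eta g_0}h\le\frac{\delta g_0}{100}.
$$

*Validity of the cut.* Suppose that $g(\bar y)>(1+\delta/2)g^*$. For $x\in\mathcal T\cap\mathcal E$, we have $\|x-\bar y\|_2\le3$ and

$$
s'(x-\bar y)\le g(x)-g(\bar y)\le-\frac{\delta g(\bar y)}6\le-\frac{\delta g_0}{12}.
$$

Therefore $\hat s'(x-\bar y)<0$. As long as the earlier cuts were valid, $\mathcal E$ contains $\mathcal T$, so $\hat s\ne0$. Moreover,

$$
\hat s'x<\hat s'\bar y\le\frac{\|\hat s\|_2}{d+1}.
$$

This gives (A.1), since $\mathcal E$ contains the unit ball.

The cuts cannot be valid in all $I$ iterations. Thus, with probability at least $3/4$, some queried point has $g\le(1+\delta/2)g^*$ and all estimates are correct. Return the queried point with the smallest estimate. Its value is at most

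$$
\frac{1+\eta}{1-\eta}\,(1+\delta/2)\,g^*\le(1+\delta)g^*. \qquad\blacksquare
$$
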